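# Exact Mixing on a Path with Edge Probabilities at Most 1/2 + δ

Claude

*Autonomous unpublished manuscript*

How fast can a symmetric random walk on a path mix if its transition probabilities may change from step to step? When they are fixed, Boyd, Diaconis, Sun, and Xiao [1] showed that the best choice is 1/2 on every edge, and mixing then takes on the order of $n^2$ steps. By work of Fill and Kahn [5], changing the probabilities with time does not improve the rate as long as none of them exceeds 1/2. We show that any excess over 1/2 changes the answer completely. For every fixed $\delta\in(0,1/2]$, a time-varying symmetric walk with edge probabilities in $[0,1/2+\delta]$ can become *exactly* uniform from every starting point, and the least number of steps required is asymptotic to $n/(2\delta)$.

Label the nodes of the path $1,\ldots,n$. One step of a symmetric walk is given by a symmetric stochastic tridiagonal matrix $P$. Such a matrix is determined by its edge probabilities $\theta_i=P_{i,i+1}\ge 0$, which satisfy $\theta_{i-1}+\theta_i\le 1$ (we put $\theta_0=\theta_n=0$). Let $\mathbf 1$ be the all-ones vector, and let $J=\mathbf 1\mathbf 1^T/n$. The theorem of [1] says that
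$$\|P-J\|_2\ge\cos(\pi/n),$$
with equality for the matrix $P^\star$ that has every $\theta_i=1/2$.

Given $\delta\in[0,1/2]$, call $P$ *admissible* if $\theta_i\le 1/2+\delta$ for all $i$. A *schedule of length $t$* is a product $M=P_1\cdots P_t$ of admissible matrices. It takes an initial distribution $p$ (a row vector) to $pM$. Let $T(n,\delta)$ be the least length of a schedule equal to $J$, or $\infty$ if there is none. Let
$$d(n,\delta,t)=\min_M\max_p\|pM-\mathbf 1^T/n\|_{\rm TV}$$
be the smallest worst-case total variation distance from uniformity that a schedule of length $t$ can achieve.

For $\delta=0$, the comparison inequality in [5, Proposition 2.4 and sec. 4.1], applied to the second eigenvector of $P^\star$, gives $\|M-J\|_2\ge\cos^t(\pi/n)$. In particular, $T(n,0)=\infty$ for $n\ge3$. What happens for $\delta>0$? We prove that
$$\frac1{24\delta}\le T(n,\delta)\le\frac{18n}{\delta}\qquad(n\ge3).$$
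Whenever $\delta n\to\infty$, which allows $\delta$ to tend to zero, we obtain the sharp asymptotics
$$T(n,\delta)\sim\frac n{2\delta},\qquad d\Big(n,\delta,\Big\lfloor \frac{sn}{2\delta}\Big\rfloor\Big)\to1-s\quad(0<s<1).$$
Thus exact uniformity takes only about 4/3 times as long as the fastest way of getting within 1/4 of it. We do not determine the order of $T(n,\delta)$ when $n\to\infty$ and $\delta n\to0$.

The construction starts from a feature of the optimum found in [1]: both $\cos(\pi/n)$ and $-\cos(\pi/n)$ are eigenvalues of $P^\star$. Suppose we give the edges the probabilities $1/2+\delta$ and $1/2-\delta$ alternately, and exchange the two values at each step. For $n\ge3$, the double eigenvalue $\cos^2(\pi/n)$ of $(P^\star)^2$ then splits into the pair $(\cos(\pi/n)\pm2\mathrm i\delta\sin(\pi/n))^2$. The slow modes now rotate as they decay, and this lets us cancel them. Our schedules also switch some edges off, and some of their probabilities come from the intermediate value theorem rather than from a formula.

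The closest earlier construction is that of Falsone, Margellos, Garatti, and Prandini [4]. They average exactly on a ring of $2n$ nodes in $n$ steps, which by reflection also handles the path, but they use edge probabilities as large as $1-1/n$. Ko and Gao [9] and Hendrickx, Shi, and Johansson [6] average exactly on any connected graph in $O(n^2)$ steps, again with no cap on the weights. To our knowledge, even the finiteness of $T(n,\delta)$ for a fixed $\delta<1/2$ and all $n$ is new.

We borrow several ideas. Time-dependent conductances can make a walk on $\mathbf Z$ ballistic, as shown by Huang and Kumagai [7], and two opposing streams on a path underlie the sampler of Diaconis, Holmes, and Neal [3]. The reduction to a single initial vector by first averaging on pieces appears in [6]. The kernel argument in Lemma 2 follows Ingham [8], and the exponential weights in Lemma 5 follow Davies [2].

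The result can also be read in the load balancing model of [1], where a fraction $\theta_i$ of the imbalance on link $i$ is transferred at each step. If no link ever transfers more than half of its imbalance, some initial loads on $n\ge3$ processors are never equalized. If links may transfer up to 51 percent, then one precomputed schedule equalizes all initial loads in $(50+o(1))n$ steps, and the constant 50 cannot be improved.

We turn to the proofs, writing $b=2\delta\in(0,1]$ throughout. The transpose of a schedule is a schedule. A schedule can be lengthened by identity factors, and schedules on disjoint intervals of nodes can be run simultaneously. Finally, the admissible matrices form a convex set, so the schedules of a given length form a connected set. A continuous real function of the schedule therefore takes all intermediate values.

Extend each $x\in\mathbf R^n$ to all integer indices by $x_{1-i}=x_i$ and $x_{i+2n}=x_i$. For an integer $s$, define
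$$(U_sx)_i=x_{i+(-1)^is}.$$
This formula respects both rules of the extension, so it defines an $n\times n$ matrix and is valid for every $i\in\mathbf Z$. The matrix $U_1$ swaps entries $i$ and $i+1$ for all even $i$ with $1\le i<n$, and $U_{-1}$ does the same for odd $i$.

**Lemma 1.** *Let $S$ be a sum of $t$ independent $\pm1$-valued random variables whose means lie in $[-b,b]$. Then $M_S=\mathbf E\,U_S$ is a schedule of length $t$.*

*Proof.* The definition gives $U_sU_r=U_{s+(-1)^sr}$. Hence, for $S=\xi_1+\cdots+\xi_t$,
$$U_S=U_{\xi_1}U_{-\xi_2}U_{\xi_3}U_{-\xi_4}\cdots.$$
By independence, $M_S$ is a product of $t$ matrices of the form $aU_1+(1-a)U_{-1}$ with $|a-1/2|\le\delta$. Each of these is admissible. □

**Lemma 2.** *Let $n\ge2$, and let $x,y\in\mathbf R^n$ with $\mathbf 1^Tx=0$. Some schedule $M$ of length at most $4n/b$ satisfies $y^TMx=0$.*

*Proof.* Put $L=\lfloor 2n/b\rfloor\ge 3n/(2b)$. For an integer $r$ with $|r|<L$, let $S_r$ be a sum of $2L$ independent signs, $L+r$ of them with mean $b$ and $L-r$ with mean $-b$. Let $\psi(r)=y^TM_{S_r}x$. By Lemma 1 and connectedness, it suffices to show that the numbers $\psi(r)$ are neither all positive nor all negative.

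The entries $x_2,x_4,\ldots,x_{2n}$ are a rearrangement of $x_1,\ldots,x_n$, and $U_2$ shifts them cyclically. So $U_2$ has an orthogonal basis of eigenvectors with eigenvalues $e^{2\mathrm i\varphi_j}$, where $\varphi_j=\pi j/n$ and $0\le j<n$. The eigenvector for $j=0$ is $\mathbf 1$. Since $S_r$ is even and $U_{2s}=U_2^s$, the matrix $M_{S_r}$ has the same eigenvectors, with eigenvalues
$$\mathbf E\,e^{\mathrm i\varphi_jS_r}=\zeta_j^{L+r}\,\overline{\zeta_j}^{\,L-r},\qquad \zeta_j=\cos\varphi_j+\mathrm ib\sin\varphi_j .$$
As $x$ is orthogonal to $\mathbf 1$, there are coefficients $c_j$, independent of $r$, such that
$$\psi(r)=\sum_{j=1}^{n-1}c_je^{\mathrm ir\gamma_j},\qquad\gamma_j=2\arg\zeta_j .$$

The function $\arg(\cos\varphi+\mathrm ib\sin\varphi)$ increases from $0$ to $\pi$ on $[0,\pi]$, with derivative $b/(\cos^2\varphi+b^2\sin^2\varphi)\ge b$. Thus $\gamma_0=0,\gamma_1,\ldots,\gamma_{n-1}$ are at least $2\pi b/n$ apart modulo $2\pi$. Let $a_r=(L-|r|)/L^2$, and consider the Fejér kernel
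$$K(\gamma)=\sum_{|r|<L}a_re^{\mathrm ir\gamma}=\left(\frac{\sin(L\gamma/2)}{L\sin(\gamma/2)}\right)^2 .$$
We have $K(0)=1$ and $K(\gamma)\le\pi^2/(L\gamma)^2$ for $0<|\gamma|\le\pi$. Therefore, for each $k=0,\ldots,n-1$,
$$\sum_{j\ne k}K(\gamma_j-\gamma_k)\le2\sum_{m\ge1}\left(\frac n{2bLm}\right)^2\le\frac{\pi^2}{27}<\frac25. \tag{1}$$

Suppose that every $\psi(r)$ is positive, and choose $k$ to maximize $|c_k|$, so that $c_k\ne0$. Using (1) first for this $k$ and then for the index $0$, we get
$$\frac35|c_k|\le\Big|\sum_ra_r\psi(r)e^{-\mathrm ir\gamma_k}\Big|\le\sum_ra_r\psi(r)\le\frac25|c_k|,$$
a contradiction. The same argument applies to $-\psi$. □

We say that a schedule $M$ *balances* a vector $x$ if $Mx=Jx$.

**Lemma 3.** *Every $x\in\mathbf R^n$ is balanced by a schedule, depending on $x$, of length at most $12n/b$.*

*Proof.* We use induction on $n$, the case $n=1$ being trivial. We may subtract a constant so that $\mathbf 1^Tx=0$. Apply Lemma 2 with $y$ the indicator of the first $\lfloor n/2\rfloor$ nodes. After at most $4n/b$ steps, both halves of the vector have sum zero. Each half has at most $\lceil n/2\rceil\le2n/3$ nodes, so the two can be balanced simultaneously in at most $8n/b$ further steps. □

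For the sharp constant we need a faster way to balance one particular vector. Let $f\in\mathbf R^n$ be the *step vector*, equal to $1$ on the first $\lfloor n/2\rfloor$ nodes and $-1$ on the others.

**Lemma 4.** *Let $n\ge2$ and $R=\sqrt{n/b}$. The step vector is balanced by a schedule of length at most $n/(2b)+722R/b$.*

*Proof.* We first bring $f$ close to the alternating vector $z$, where $z_i=(-1)^{i+1}$. Let $t=\lceil n/(2b)\rceil\le R^2$, and let $S$ be a sum of $t$ independent signs of mean $n/(2t)\le b$. Write $S=n/2+D$, so that $\mathbf E|D|\le\sqrt t\le R$.

With $m=\lfloor n/2\rfloor$, the extension of $f$ equals $1$ on $[1-m,m]$ and $-1$ on $[m+1,2n-m]$. If $1\le i\le n$ and
$$|D|\le\min(i,n+1-i)-3/2,$$
then $i-S$ lies in the first of these intervals and $i+S$ in the second. In that case $(U_{\pm S}f)_i=\pm z_i$. The displayed condition fails for at most $2|D|+3$ indices. Since $R\ge\sqrt2$, it follows that
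$$\|M_Sf-z\|_1\le4R+6\le9R,\qquad\|M_{-S}f+z\|_1\le9R. \tag{2}$$

Put $\ell=\lceil18R\rceil\le19R$. If $n<2\ell$, Lemma 3 already gives a schedule of length at most $24\ell/b\le456R/b$. So assume $n\ge2\ell$, and let $x=M_Sf$. Starting at the left end, mark off $\lfloor n/(2\ell)\rfloor$ consecutive windows of $2\ell$ nodes. On window $j$ we run a schedule $Q_j$ of length $\lceil\ell/b\rceil$, and we leave any remaining nodes idle. Call the combined schedule $Q$. Our aim is to arrange that
$$\sum_{i\le k_j}(Qx)_i=\sum_{i\le k_j}(Jf)_i\qquad\text{at every midpoint }k_j=(2j-1)\ell. \tag{3}$$
The right side lies in $[-1,1]$. The left side depends only on $Q_j$, because each window keeps its total.

Let $\hat f$ and $\hat z$ be the step vector and the alternating vector on $2\ell$ nodes. On each window $z$ restricts to $\hat z$, which has sum zero, so
$$\sum_{i\le k_j}(Qz)_i=\tfrac12\hat f^TQ_j\hat z=\tfrac12\hat z^TQ_j^T\hat f .$$
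Take $Q_j^T$ to be each of the two schedules in (2) for the path with $2\ell\le n$ nodes. The last expression is at least $\ell-9R/2$ for one of them and at most $-(\ell-9R/2)$ for the other. Since $Q$ is doubly stochastic, $\|Qx-Qz\|_1\le9R$. As $\ell-27R/2>1$, the left side of (3) takes a value above $1$ and a value below $-1$. By connectedness, we can choose each $Q_j$ so that (3) holds.

The cuts at the $k_j$ now divide the path into blocks of at most $3\ell$ nodes. On each block, the average of $Qx$ equals the overall average of $f$. We balance the blocks simultaneously by Lemma 3. The total length is at most
$$\Big\lceil\frac n{2b}\Big\rceil+\Big\lceil\frac\ell b\Big\rceil+\frac{36\ell}b\le\frac n{2b}+\frac{38\ell}b\le\frac n{2b}+\frac{722R}b.\qquad\square$$

For the lower bound we need a speed limit. The drift at a single node can be as large as $1/2+\delta$. The next lemma shows that a spread-out distribution nevertheless travels at speed at most $b$, up to a diffusive correction.

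**Lemma 5.** *For $\lambda>0$, put $\omega_i=(1+\lambda)^i$ and $W(x)=\sum_{i=1}^n\omega_ix_i^2$. Every admissible $P$ satisfies*
$$W(Px)\le(1+b\lambda+\lambda^2)\,W(x)\qquad(x\in\mathbf R^n).$$

*Proof.* Write $h_i=1-\theta_{i-1}-\theta_i$ and $q_i=x_i^2$. We have
$$(Px)_i^2=(Pq)_i-\sum_{j<k}P_{ij}P_{ik}(x_j-x_k)^2 .$$
Multiplying by $\omega_i$, summing, and using that the weights increase, we obtain
$$W(Px)-W(x)\le\lambda\sum_{i=1}^{n-1}\omega_i\theta_i(q_i-q_{i+1})-D_1-D_2, \tag{4}$$
where
$$D_1=\sum_{i=2}^{n-1}\omega_{i-1}\theta_{i-1}\theta_i(x_{i-1}-x_{i+1})^2,\qquad D_2=\sum_{i=1}^{n-1}\omega_i\theta_i(h_i+h_{i+1})(x_i-x_{i+1})^2 .$$

We split $\theta_i$ into a part of size at most $b$ and parts controlled by $D_1$ and $D_2$. Let $u_i=\frac12\min(\theta_{i-1},\theta_i)$. Then $u_1=u_n=0$, $u_i\le1/4$, and $4u_i^2\le\theta_{i-1}\theta_i$. The remainder
$$\theta_i-u_i-u_{i+1}=\tfrac12\big[(\theta_i-\theta_{i-1})_++(\theta_i-\theta_{i+1})_+\big]$$
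lies in $[0,\theta_i]$. It is also at most $b+(h_i+h_{i+1})/2$, because
$$\theta_i-\theta_{i-1}=2\theta_i-1+h_i\le b+h_i,\qquad\theta_i-\theta_{i+1}=2\theta_i-1+h_{i+1}\le b+h_{i+1}.$$
Hence we can write
$$\theta_i=u_i+u_{i+1}+v_i+w_i,\qquad0\le v_i\le b,\qquad0\le w_i\le\min\{\theta_i,(h_i+h_{i+1})/2\}.$$
In particular, $2w_i^2\le\theta_i(h_i+h_{i+1})$.

Substitute this decomposition in the first term on the right of (4). The $v_i$ contribute at most $b\lambda W(x)$. For the other parts we use
$$\lambda c(\alpha^2-\beta^2)\le2\lambda c\,\alpha(\alpha-\beta)\le\kappa c^2(\alpha-\beta)^2+\lambda^2\alpha^2/\kappa\qquad(c\ge0,\ \kappa>0).$$
With $\kappa=2$, this shows that the $w_i$ contribute at most $D_2+\lambda^2W(x)/2$. With $\kappa=4$, it shows that the $u_i$ contribute
$$\lambda\sum_{i=2}^{n-1}\omega_{i-1}u_i\big[(q_{i-1}-q_{i+1})+\lambda(q_i-q_{i+1})\big]\le D_1+\frac{\lambda^2}4W(x)+\frac{\lambda^2}4W(x).$$
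Adding the three contributions proves the lemma. □

Our last lemma is useful when $\delta$ is very small.

**Lemma 6.** *If $n\ge3$ and $J$ is a schedule of length $t$, then $(1+16\delta)^t\ge2$.*

*Proof.* For a vector $x$ with sum zero, let $F_i=x_1+\cdots+x_i$, so that $F_0=F_n=0$. Let $g_i=x_i-x_{i+1}=2F_i-F_{i-1}-F_{i+1}$. For $1\le i<n$, one step changes these quantities to
$$F_i'=F_i-\theta_ig_i=(1-2\theta_i)F_i+\theta_i(F_{i-1}+F_{i+1}),$$
$$g_i'=(1-2\theta_i)g_i+\theta_{i-1}g_{i-1}+\theta_{i+1}g_{i+1}.$$

Starting from $f-Jf$, run the given schedule. Run also the schedule in which every $\theta_i$ is replaced by $\bar\theta_i=\min(\theta_i,1/2)$, and mark its quantities with bars. The $\bar g_i$ remain nonnegative, so $\bar F$ remains concave. Since $n\ge3$, concavity gives
$$\bar F_i/2\le\bar F_{i-1}+\bar F_{i+1}\le2\bar F_i\qquad(1\le i<n).$$
Thus $\bar F_i'\ge\bar F_i/4$, and these $\bar F_i$ remain positive.

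Suppose that $|F_i-\bar F_i|\le\eta\bar F_i$ for all $i$ before some step. Then $|g_i|\le4(1+\eta)\bar F_i$. The barred update of $F$ has nonnegative coefficients, so
$$|F_i'-\bar F_i'|\le\eta\bar F_i'+\delta|g_i|\le\big(\eta+16\delta(1+\eta)\big)\bar F_i'.$$
After $t$ steps we may therefore take $\eta=(1+16\delta)^t-1$. At that time $F=0$, which forces $\eta\ge1$. □

**Theorem 1.** *For $n\ge3$ and $0<\delta\le1/2$,*
$$\frac1{24\delta}\le T(n,\delta)\le\frac{18n}\delta. \tag{5}$$
*There is an absolute constant $C$ such that, if in addition $N=2\delta n\ge2$, then*
$$\frac n{2\delta}\left(1-6\sqrt{\frac{\log N}N}\right)\le T(n,\delta)\le\frac n{2\delta}\left(1+\frac C{\sqrt N}\right). \tag{6}$$

*Proof.* We prove both upper bounds for all $n\ge1$ by induction, starting from $T(1,\delta)=0$. For $n\ge2$, let $M_0$ be a schedule that averages exactly, and simultaneously, on the first $\lfloor n/2\rfloor$ nodes and on the last $\lceil n/2\rceil$ nodes. Its range is spanned by $\mathbf 1$ and $f$. So if $M$ balances $f$, then $MM_0=JM_0=J$.

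Choosing $M$ by Lemma 3 gives
$$T(n,\delta)\le\frac{36}b\cdot\frac{2n}3+\frac{12n}b=\frac{36n}b,$$
which is the upper bound in (5). The upper bound in (6) reads $T(n,\delta)\le n/b+CR/b$, where $R=\sqrt{n/b}$. Choosing $M$ by Lemma 4 gives
$$T(n,\delta)\le\frac{n+1}{2b}+C\sqrt{\frac23}\,\frac Rb+\frac n{2b}+\frac{722R}b\le\frac nb+\left(C\sqrt{\frac23}+723\right)\frac Rb .$$
The induction closes with $C=4000$.

The lower bound in (5) follows from Lemma 6, since $(\log2)/16>1/24$. For the lower bound in (6), put $\varepsilon=\sqrt{(\log N)/N}<1$ and apply Lemma 5 with $\lambda=\varepsilon b$. Then $n\lambda=\varepsilon N\ge1$, so $(1+\lambda)^n\ge2$. For the vector with entries $x_i=1/\omega_i$,
$$\frac{W(Jx)}{W(x)}=\frac1{n^2}\Big(\sum_i\omega_i\Big)\Big(\sum_i\omega_i^{-1}\Big)\ge\frac{(1+\lambda)^n}{(2n\lambda)^2}.$$
If $J$ is a schedule of length $t$, the left side is at most $e^{t\lambda(b+\lambda)}$. Take logarithms, use $\log(1+\lambda)\ge\lambda-\lambda^2/2$, and divide by $n\lambda$. Since $\log(2\varepsilon N)\le2\log N$, we find that
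$$(1+\varepsilon)\frac{bt}n\ge1-\frac\varepsilon2-\frac{2\log(2\varepsilon N)}{\varepsilon N}\ge1-\frac{9\varepsilon}2 .$$
Hence $bt/n\ge1-6\varepsilon$. □

**Theorem 2.** *Fix $s\in(0,1)$, and let $n$ and $\delta\in(0,1/2]$ vary so that $\delta n\to\infty$. Then*
$$d\big(n,\delta,\lfloor sn/(2\delta)\rfloor\big)\to1-s .$$

*Proof.* Let $N=bn$ and $t=\lfloor sn/b\rfloor$. For the lower bound, fix $\eta\in(0,(1-s)/2)$ and put
$$m=\lceil\eta n\rceil,\qquad k=m+\lceil(s+\eta)n\rceil,\qquad\lambda=\sqrt N/n .$$
Start from the uniform distribution on the first $m$ nodes, for which $W\le(1+\lambda)^m/m$. Let $\rho$ be the probability of being beyond node $k$ after any schedule of length $t$. We have $\sum_{i>k}\omega_i^{-1}\le(1+\lambda)^{-k}/\lambda$, so Lemma 5 and the Cauchy–Schwarz inequality give
$$\rho^2\le\frac{e^{t\lambda(b+\lambda)}(1+\lambda)^{m-k}}{m\lambda}\le\frac{e^{2-\eta\sqrt N}}{\eta\sqrt N}\to0 .$$
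Here we used $t\lambda(b+\lambda)\le s\sqrt N+s$ and $n\log(1+\lambda)\ge\sqrt N-1/2$. The uniform distribution gives the same event probability $1-s-2\eta+o(1)$. As $\eta$ is arbitrary, $\liminf d\ge1-s$.

For the upper bound, fix $\sigma\in(0,s)$ and an integer $L>36/(s-\sigma)$, and let $r=\lceil\log_2n\rceil$. For $j=1,\ldots,r$, let $S_j$ be a sum of $t_j=\lceil\sigma n2^{-j}/b\rceil$ independent, identically distributed signs with $\mathbf ES_j=\sigma n2^{-j}$. With $H=(I+U_1)/2$, run the schedule
$$M=HM_{S_1}HM_{S_2}\cdots HM_{S_r}.$$
Then divide the path into $L$ intervals of nearly equal size and average exactly on each, using Theorem 1. The total length is at most $(\sigma+36/L+o(1))n/b$, which is eventually less than $t$.

By the definition of $U_s$, we have $(Mx)_i=\mathbf E\,x_Y$, where $Y$ is the endpoint of the following walk on $\mathbf Z$ started at $i$. In round $j$, the walker first stays at its position $a$ or moves to $a+(-1)^a$, each with probability 1/2. It then moves from its new position $a'$ to $a'+(-1)^{a'}S_j$, with all random choices independent. The parity of $a'$ is uniform and independent of the earlier rounds. Therefore
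$$Y=i+\sum_{j=1}^r\xi_jS_j+O(r),$$
where the $\xi_j$ are independent uniform signs. Moreover,
$$\sum_j\mathbf E|S_j-\mathbf ES_j|\le\sum_j\sqrt{t_j}=O(n/\sqrt N+r)=o(n).$$
So $(Y-i)/n$ converges in distribution to $\sigma\sum_{j\ge1}\xi_j2^{-j}$, which is uniform on $[-\sigma,\sigma]$.

By convexity, the worst initial distribution is concentrated at some node $i$. Pass to a subsequence along which $i/n\to u$. The limit law of $Y/n$ is uniform on $[u-\sigma,u+\sigma]$, which is at total variation distance $1-\sigma$ from the uniform law on $[u-1,u+1]$. Reflecting $\mathbf Z$ onto the path corresponds, in the limit, to the map $y\mapsto\operatorname{dist}(y,2\mathbf Z)$. This map takes the second law to the uniform law on $[0,1]$. It takes the first to a law with no atoms, within distance $1-\sigma$ of uniform.

After the final averaging, the distance from uniformity is half the sum of the absolute errors in the probabilities of the $L$ intervals. These probabilities converge to their values under the limit law, so the limiting distance is at most $1-\sigma$. Letting $\sigma$ increase to $s$ gives $\limsup d\le1-s$. □

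**References**

[1] S. Boyd, P. Diaconis, J. Sun, and L. Xiao, Fastest mixing Markov chain on a path, *Amer. Math. Monthly* **113** (2006) 70–74.

[2] E. B. Davies, Heat kernel bounds, conservation of probability and the Feller property, *J. Anal. Math.* **58** (1992) 99–119.

[3] P. Diaconis, S. Holmes, and R. M. Neal, Analysis of a nonreversible Markov chain sampler, *Ann. Appl. Probab.* **10** (2000) 726–752.

[4] A. Falsone, K. Margellos, S. Garatti, and M. Prandini, Finite time distributed averaging over ring networks (2016); available at arXiv:1608.08358.

[5] J. A. Fill and J. Kahn, Comparison inequalities and fastest-mixing Markov chains, *Ann. Appl. Probab.* **23** (2013) 1778–1816.

[6] J. M. Hendrickx, G. Shi, and K. H. Johansson, Finite-time consensus using stochastic matrices with positive diagonals, *IEEE Trans. Automat. Control* **60** (2015) 1070–1073.

[7] R. Huang and T. Kumagai, Stability and instability of Gaussian heat kernel estimates for random walks among time-dependent conductances, *Electron. Commun. Probab.* **21** (2016); available at arXiv:1506.02193.

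[8] A. E. Ingham, Some trigonometrical inequalities with applications to the theory of series, *Math. Z.* **41** (1936) 367–379.

[9] C.-K. Ko and X. Gao, On matrix factorization and finite-time average-consensus, in *Proceedings of the 48th IEEE Conference on Decision and Control*, 2009, pp. 5798–5803.
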